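\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bU}{\mathbb U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\spn}[1]{\lVert #1\rVert_{\mathrm{sp}}}
\newcommand{\supn}[1]{\lVert #1\rVert_{\infty}}
\DeclareMathOperator{\med}{med}

\begin{document}

\title[Smoothed complexity of RVI for ergodic risk-sensitive control]{Relative value iteration for ergodic risk-sensitive control has polynomial smoothed complexity}
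\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that relative value iteration (RVI) for the ergodic risk-sensitive control (ERSC) of a finite Markov chain has polynomial smoothed complexity. The known geometric rates of RVI are exponentially close to one, and in the worst case this cannot be avoided. Suppose that an independent random term with density at most $\phi$ is added to the cost of each of the $n$ states. We show that damped RVI, and the Jacobi-like and Gauss-Seidel-like algorithms of Anugu, Pang and Sassone with a suitable reference state, then reach accuracy $\varepsilon$ with high probability in a number of iterations polynomial in $n$, $\phi$, $\log(1/\varepsilon)$ and $\delta^{-1}\log(1/\eta)$. Here $\delta$ is the risk-sensitivity parameter, and $\eta$ can be taken to be the smallest positive transition probability. For an anchored version, the expected number of iterations is $O\big(\phi n^3(1+\delta^{-1}\log(1/\eta))\log^2(2/\varepsilon)\big)$. The bounds involve no mixing time and do not deteriorate as $\delta$ grows. They follow from a condition number estimate for random diagonal perturbations of an arbitrary monotone, additively homogeneous map, which also applies to stochastic games. We conclude with lower bounds, the exact recovery of the optimal policy, and an extension to reducible chains.
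\end{abstract}

\keywords{Ergodic risk-sensitive control, relative value iteration, smoothed analysis, nonlinear Perron--Frobenius theory, condition number}

\maketitle

\section{Introduction}

Risk-sensitive control penalizes the variability of an accumulated cost along with its mean. It is used in finance, queueing and robust control; see the survey \cite{BB}. We consider the ergodic risk-sensitive control (ERSC) problem for a controlled discrete-time Markov chain (DTMC) on $n$ states. Given $\delta>0$, the aim is to minimize
\[
\limsup_{N\to\infty}\frac1{\delta N}\log \E\Big[e^{\delta\sum_{t=0}^{N-1}c(X_t,U_t)}\Big].
\]
If the chain is irreducible under every stationary policy, then the optimal cost $\lambda^*$ and the optimal policies are determined by the Bellman equation
\begin{equation}\label{eq-intro}
h^*(i)+\lambda^*=\min_{u}\Big[c(i,u)+\frac1\delta\log\sum_j p(i,j,u)e^{\delta h^*(j)}\Big].
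\end{equation}

Relative value iteration (RVI) is the simplest method for solving \eqref{eq-intro}. Anugu, Pang and Sassone \cite{APS} recently introduced Jacobi-like and Gauss-Seidel-like versions of it. These update $h$ by a Bellman operator $F(\cdot,\lambda)$ that is stopped at a reference state, and correct $\lambda$ by a small step. The convergence analysis in \cite{APS} turns on the Lipschitz constant of $\lambda\mapsto h_\lambda$, where $h_\lambda$ is the fixed point of $F(\cdot,\lambda)$. This constant is controlled by the return time of an exponentially twisted chain. The bound obtained for it is exponential in the distance to the reference state and in $\delta\supn{h^*}$, so the guaranteed step-sizes and rates are exponentially small. In the experiments of \cite{APS}, however, every run ends within a thousand iterations. This raises the question of whether RVI is an efficient algorithm for the ERSC problem.

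In the worst case it is not, even for two states (Section~\ref{sec-lower}). We show that it is efficient in the sense of smoothed analysis, the framework in which Spielman and Teng \cite{ST} explained the speed of the simplex method. Fix any irreducible model, and add a small independent random term $\xi_i$ to the cost of each state $i$. The transition probabilities are left untouched. Our main result, Theorem~\ref{thm-main}, states that RVI then converges geometrically, with high probability, on a time scale that is polynomial in $n$, in the inverse size of the noise, and in $\delta^{-1}\log(1/\eta)$. The bound improves as $\delta$ grows, and a transition of probability $\eta$ enters only through $\log(1/\eta)$.

No such statement holds for the average cost. There, a change of the costs does not alter the speed at which an uncontrolled chain mixes. In the risk-sensitive problem the costs enter the twisted chain, and we show that generic costs make that chain return quickly to some state, however slowly the original chain mixes.

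The main difficulty is the lack of structure. The Bellman operator is neither linear nor piecewise affine, there may be infinitely many policies, and $\lambda^*$ is neither convex nor concave in the costs. We therefore do not estimate return times directly, and use monotonicity instead. For each candidate reference state $o$, a clipped version of the curve $\lambda\mapsto h_\lambda$ is monotone and bounded. Hence it has a moderate Lipschitz constant at every $\lambda$ outside a set of small measure. This exceptional set does not depend on $\xi_o$, because the operator is stopped at $o$. On the other hand, the partial derivatives of $\lambda^*$ with respect to $\xi_1,\dots,\xi_n$ add up to one. So $\lambda^*$ is unlikely to lie in all $n$ exceptional sets at once.

This argument applies to every monotone, additively homogeneous map on $\R^n$. It shows that, after a random diagonal perturbation, the condition number of the nonlinear eigenproblem exceeds the span of the eigenvector by at most a polynomial factor (Theorem~\ref{thm-cond}).

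\subsection{Literature review}
RVI for the average cost is due to White \cite{Whi}, and its Jacobi and Gauss-Seidel forms based on a shortest path problem are due to Bertsekas \cite{Ber}. For the ERSC problem, the convergence of RVI was established in \cite{BHP,BM,CM,APS}. Damping in logarithmic coordinates was introduced in \cite{GS} and analyzed for irreducible games in \cite{AGNT}. The geometric rates in these works, where given, rest on worst-case ergodicity or contraction coefficients. Without such coefficients, value iteration is known to need $O(B/\varepsilon)$ steps, where $B$ is the span of an eigenvector \cite{AGKS}.

Zurek and Chen \cite{ZC} show, for average-reward problems, that an error bound with constant $\kappa$ gives geometric convergence of damped and of restarted Halpern iterations. Our Proposition~\ref{prop-alg} is their argument. They also point out that $\kappa$ is not bounded in terms of $B$. Theorem~\ref{thm-cond} provides such a bound in the smoothed sense, on the ball that contains the iterates. Generic uniqueness of the eigenvector, without a quantitative estimate, was proved in \cite{AGH,Hoc}. A linear rate can fail for individual maps \cite{Lin}.

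The closest results on smoothed complexity concern deterministic games. Loff and Skomra \cite{LS24} gave a smoothed polynomial policy iteration for deterministic mean-payoff and discounted games on ergodic graphs, and asked about value iteration. Their later paper \cite{LS26} treats both policy and value iteration on arbitrary graphs, and Asadi, Chatterjee and Luo \cite{ACL} also give smoothed polynomial algorithms for these games. We claim no new result for deterministic games. For stochastic models, Christ and Yannakakis \cite{CY} proved that Howard's policy iteration remains superpolynomial under smoothing. To our knowledge, no smoothed polynomial bound was known for RVI in risk-sensitive control, or for general monotone homogeneous maps.

Our noise model is that of \cite{BV}. Conditioning on all costs but one is the idea of the isolation lemma \cite{MVV}. The use of the fact that the derivatives of an eigenvalue along the diagonal sum to one comes from Wegner's estimate for random Schr\"odinger operators \cite{Weg}.

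\subsection{Organization of the paper}
Section~\ref{sec-model} presents the model, the algorithms and the main results. Section~\ref{sec-prop} proves the condition number estimate, and Section~\ref{sec-proof} derives the convergence rates from it. Section~\ref{sec-ex} contains lower bounds and two extensions, and Section~\ref{sec-conc} lists some open questions. The appendices contain two known estimates for nonexpansive maps and the proofs of the extensions.

\subsection{Notation}
We write $e=(1,\dots,1)^\top$ and $\spn{x}=\max_i x(i)-\min_i x(i)$. The span $\spn{\cdot}$ is a norm on $\R^n/\R e$. Inequalities between vectors are componentwise. The median of three numbers is $\med\{a,b,c\}$, and $|E|$ is the Lebesgue measure of $E\subset\R$.

A map $T:\R^n\to\R^n$ is a \emph{Shapley operator} if $f\le g$ implies $T(f)\le T(g)$, and $T(h+ae)=T(h)+ae$ for all $a\in\R$. An \emph{eigenpair} of $T$ is a pair $(h,\lambda)$ with $T(h)=h+\lambda e$. For $\xi\in\R^n$, we set
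\[
T^\xi(h)\doteq T(h)+\xi,\qquad r(h)\doteq\spn{T^\xi(h)-h},
\]
and call $r(h)$ the \emph{residual} of $h$.

\section{RVI algorithms and their smoothed complexity}\label{sec-model}

\subsection{ERSC problem with perturbed costs}
Let $S=\{1,\dots,n\}$ with $n\ge2$. In state $i$, a control $u$ is chosen from a compact metric space $\bU(i)$, and the chain moves to $j$ with probability $p(i,j,u)$. The running cost is
\[
c_\xi(i,u)\doteq c(i,u)+\xi_i,\qquad 0\le c(i,u)\le1 .
\]
Any bounded base cost can be brought into $[0,1]$ by a shift and a rescaling of $c$ and $\delta$. For an admissible, possibly history-dependent, policy $U$, let
\[
\cE_i(U)\doteq\limsup_{N\to\infty}\frac1{\delta N}\log\E_i^U\Big[e^{\delta\sum_{t=0}^{N-1}c_\xi(X_t,U_t)}\Big],\qquad \lambda^*\doteq\min_i\inf_U\cE_i(U).
\]
Here $\xi$ is fixed. It is drawn once, before the algorithm starts.

\begin{assumption}\label{as-model}
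The maps $u\mapsto c(i,u)$ and $u\mapsto p(i,j,u)$ are continuous, and the DTMC is irreducible under every stationary Markov policy.
\end{assumption}

\begin{assumption}\label{as-noise}
The variables $\xi_1,\dots,\xi_n$ are independent, take values in $[0,1]$, and have densities bounded by $\phi$.
\end{assumption}

Assumption~\ref{as-model} is the standing assumption of \cite{APS}. Assumption~\ref{as-noise} forces $\phi\ge1$. A typical example is uniform noise on $[0,1/\phi]$.

The Bellman operator of the unperturbed problem is the Shapley operator
\begin{equation}\label{eq-T}
T_i(h)\doteq\min_{u\in\bU(i)}\Big[c(i,u)+\frac1\delta\log\sum_{j=1}^np(i,j,u)e^{\delta h(j)}\Big],
\end{equation}
and that of the perturbed problem is $T^\xi$. A stationary policy is \emph{greedy} for $h$ if it attains the minimum in \eqref{eq-T} at every state. The following result is \cite[Theorem 3.1]{CF}, as recalled in \cite[Theorem 2.1]{APS}, written in terms of $h^*=\delta^{-1}\log V^*$.

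\begin{theorem}\label{thm-hjb}
Under Assumption~\ref{as-model}, there is a vector $h^*$, unique up to an additive constant, with $T^\xi(h^*)=h^*+\lambda^*e$. A stationary policy is optimal if and only if it is greedy for $h^*$.
\end{theorem}

For any $h$, both $\lambda^*$ and the cost of a greedy policy lie between the smallest and the largest entry of $T^\xi(h)-h$. This follows by iterating the corresponding one-step inequalities for $e^{\delta h}$. So a greedy policy is $r(h)$-optimal, and the residual is a computable stopping criterion.

Write $p(i,A,u)=\sum_{j\in A}p(i,j,u)$, and define
\begin{equation}\label{eq-B}
\eta\doteq\min_{\emptyset\ne A\subsetneq S}\ \max_{i\notin A}\ \min_{u\in\bU(i)}p(i,A,u),\qquad
\ell\doteq\frac1\delta\log\frac1\eta,\qquad B\doteq n(2+\ell).
\end{equation}
We have $\eta>0$, since otherwise some stationary policy would never enter some set $A$ from outside. If all positive transition probabilities are at least $p_*$, then $\eta\ge p_*$.

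\subsection{Design of RVI algorithms}
Assumption~\ref{as-model} allows periodic chains, on which the classical RVI may cycle. The first algorithm removes periodicity as in \cite{GS,AGNT}. In terms of $V=e^{\delta h}$, it takes the geometric mean of the current iterate and the classical RVI update. It has no parameter to tune.

\begin{algo}[Damped RVI]\label{alg-damp}
Start from $h^0=0$ and iterate
\[
\lambda^{k+1}=T^\xi_n(h^k),\qquad h^{k+1}=\tfrac12\big(h^k+T^\xi(h^k)-\lambda^{k+1}e\big).
\]
\end{algo}

The second algorithm is Halpern's iteration \cite{Hal}, restarted as in \cite{ZC}. Its only input is the accuracy $\varepsilon$.

\begin{algo}[Anchored RVI]\label{alg-anchor}
Start from $z=0$. While $r(z)>\varepsilon$, set $x^0=z$ and iterate
\[
x^j=\frac2{j+2}\,z+\frac j{j+2}\big(T^\xi(x^{j-1})-T^\xi_n(x^{j-1})e\big),\qquad j\ge1,
\]
until $r(x^j)\le r(z)/2$; then replace $z$ by $x^j$. Return $z$.
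\end{algo}

The third is the pair of algorithms of \cite{APS}, with $h$ and $\lambda$ expressed in the units of the cost. Fix a reference state $o$. Let $h^\circ$ denote $h$ with its $o$-th entry replaced by $0$, and put $F(h,\lambda)\doteq T^\xi(h^\circ)-\lambda e$.

\begin{algo}[Jacobi-like and Gauss-Seidel-like RVI]\label{alg-aps}
Choose $\gamma>0$ and start from $h^0=0$, $\lambda^0=3$. The Jacobi-like version iterates
\[
h^{k+1}=F(h^k,\lambda^k),\qquad \lambda^{k+1}=\lambda^k+\gamma h^{k+1}(o).
\]
The Gauss-Seidel-like version computes the entries of $h^{k+1}$ one at a time, with $o$ last, and evaluates $F_i(\cdot,\lambda^k)$ at the most recent entries.
\end{algo}

\subsection{Main results}

\begin{theorem}\label{thm-main}
Let Assumptions~\ref{as-model} and~\ref{as-noise} hold, let $\delta>0$ and $\theta\in(0,1)$, and let $B$ be as in \eqref{eq-B}. Put
\[
\bar K\doteq\big\lceil 8\phi n^2B/\theta\big\rceil .
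\]
With probability at least $1-\theta$, both of the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The iterates of Algorithm~\ref{alg-damp} satisfy, for all $k\ge0$,
\[
|\lambda^{k+1}-\lambda^*|\le\spn{h^k-h^*}\le B\,2^{-\lfloor k/(21\bar K^2)\rfloor}.
\]
\item There is a reference state $o$ such that, for every $0<\gamma\le(50\bar K)^{-2}$ and all $k\ge0$, both versions of Algorithm~\ref{alg-aps} satisfy
\[
0<\lambda^k-\lambda^*\le5(1-\gamma)^k,\qquad \supn{h^k-h^*}\le300\bar K(1-\gamma)^k ,
\]
where $h^*$ is normalized by $h^*(o)=0$.
\end{enumerate}
In addition:
\begin{enumerate}[label=\textup{(\roman*)},start=3]
\item For $\varepsilon\in(0,1]$, the expected number of evaluations of $T^\xi$ made by Algorithm~\ref{alg-anchor} is at most
\begin{equation}\label{eq-exp}
1+256\,\phi n^2B\,\big(1+\log(1/\varepsilon)\big)\big\lceil\log_2(2/\varepsilon)\big\rceil .
\end{equation}
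\end{enumerate}
\end{theorem}

\begin{remark}
The step-size in (ii) is computed from $n$, $\phi$, $\theta$, $\delta$ and a lower bound on $\eta$. The state $o$ depends on $\xi$. One can run all $n$ choices in parallel and stop at the first small residual. Section~\ref{sec-lower} shows that a reference state fixed in advance can be exponentially slow.
\end{remark}

Theorem~\ref{thm-main} rests on the next result, in which $T$ is arbitrary and $\xi$ may be unbounded.

\begin{theorem}\label{thm-cond}
Let $T$ be any Shapley operator on $\R^n$ and let $B>0$. Let $\xi$ have independent entries with densities bounded by $\phi$. There is a random variable $K$, with values in $\N\cup\{\infty\}$, such that
\begin{equation}\label{eq-tail}
\PP(K>L)\le\frac{8\phi n^2B}{L}\qquad\text{for all }L\in\N,
\end{equation}
and the following hold whenever $K<\infty$ and $T^\xi$ has an eigenpair $(h^*,\lambda^*)$ with $\spn{h^*}\le B$.
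\begin{enumerate}[label=\textup{(\alph*)}]
\item There is a state $o$ with the following property. Normalize $h^*(o)=0$. For each $|s|<B/K$ there is $g_s\in\R^n$ with
\[
g_s(o)=0,\qquad T^\xi_i(g_s)=g_s(i)+\lambda^*+s\quad(i\ne o),\qquad\supn{g_s-h^*}\le K|s|.
\]
\item For every $h\in\R^n$,
\[
\min\big\{\spn{h-h^*},B\big\}\le K\,r(h).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
In the ERSC problem, $g_s$ agrees off $o$ with the fixed point $h_{\lambda^*+s}$ of \cite{APS}. So $K$ bounds the Lipschitz constant of $\lambda\mapsto h_\lambda$ at $\lambda^*$. It also bounds the hitting times of the twisted chain. Indeed, let $v$ be an optimal stationary policy and
\[
q(i,j)=p(i,j,v(i))\,e^{\delta(c_\xi(i,v(i))-\lambda^*+h^*(j)-h^*(i))}.
\]
For small $s>0$, the vector $y=g_s-h^*$ satisfies $e^{\delta y(i)}\le e^{-\delta s}\sum_jq(i,j)e^{\delta y(j)}$ for $i\ne o$. Iterating up to the hitting time $\tau_o$ gives $e^{-\delta Ks}\le\E^q_i[e^{-\delta s\tau_o}]$. Letting $s\downarrow0$, we get $\E^q_i[\tau_o]\le K$ for all $i\ne o$.
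\end{remark}

\begin{remark}
Theorem~\ref{thm-cond} and Proposition~\ref{prop-alg} below give smoothed bounds for Algorithms~\ref{alg-damp} and~\ref{alg-anchor} whenever an eigenvector of span at most $B$ exists. This covers average-cost decision processes, and stochastic games with alternating or simultaneous moves, with $B$ a bound on the span of the bias. In particular, the dependence on the accuracy improves from the $1/\varepsilon$ of \cite{AGKS} to a power of $\log(1/\varepsilon)$.

Taking $\xi$ Gaussian and letting $B$ range over $\N$ gives a further consequence. For every Shapley operator $T$ and Lebesgue-almost every $\xi$, if $T^\xi$ has an eigenvector, then it is unique up to a constant and Algorithm~\ref{alg-damp} converges to it geometrically.
\end{remark}

We close this section by listing the three properties on which the proofs are built.
\begin{enumerate}[label=(P\arabic*)]
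\item For each $o$, the clipped fixed point of $F(\cdot,\lambda)$ is Lipschitz at every $\lambda$ outside a small set that does not depend on $\xi_o$ (Lemma~\ref{lem-cover}).
\item With high probability, $\lambda^*$ avoids at least one of these $n$ sets (Proposition~\ref{prop-avg}).
\item The fixed points for $\lambda$ near $\lambda^*$ serve as barriers, both for approximate eigenvectors (Section~\ref{sec-pf-cond}) and for the iterates of Algorithm~\ref{alg-aps} (Proposition~\ref{prop-aps}).
\end{enumerate}

\section{Properties of the perturbed Bellman operator}\label{sec-prop}

Throughout this section, $T$, $B$ and $\xi$ are as in Theorem~\ref{thm-cond}.

\subsection{Comparison and the eigenvalue}
Monotonicity and homogeneity give, for all $f,g\in\R^n$ and all $i$,
\begin{equation}\label{eq-nonexp}
\min_j(f-g)(j)\le T^\xi_i(f)-T^\xi_i(g)\le\max_j(f-g)(j).
\end{equation}
Hence $T^\xi$ is nonexpansive for $\supn\cdot$ and for $\spn\cdot$. Moreover,
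\begin{equation}\label{eq-touch}
\text{if $i$ maximizes $f-g$, then}\quad T^\xi_i(f)-f(i)\le T^\xi_i(g)-g(i).
\end{equation}
If $(h^*,\lambda^*)$ is an eigenpair of $T^\xi$, then \eqref{eq-touch} yields
\begin{equation}\label{eq-cw}
\min_i\big(T^\xi_i(h)-h(i)\big)\le\lambda^*\le\max_i\big(T^\xi_i(h)-h(i)\big)\qquad\text{for all }h.
\end{equation}

Since an eigenpair need not exist for every $\xi$, we work with the Collatz--Wielandt number
\[
\rho(\xi)\doteq\inf_{h\in\R^n}\max_i\big(T^\xi_i(h)-h(i)\big).
\]
It is finite, because \eqref{eq-touch} with $f=0$ gives $\rho(\xi)\ge\min_iT_i^\xi(0)$. By \eqref{eq-cw}, it equals $\lambda^*$ whenever an eigenpair exists. The function $\rho$ is nondecreasing in each variable and satisfies $\rho(\xi+ae)=\rho(\xi)+a$. It is therefore Lipschitz. By Rademacher's theorem it is differentiable almost everywhere, and at each point of differentiability
\begin{equation}\label{eq-sum}
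\partial_o\rho\ge0\quad(o\in S),\qquad\sum_{o\in S}\partial_o\rho=1 .
\end{equation}

\subsection{Analysis of the clipped fixed points}
The operator $F(\cdot,\lambda)$ may have no fixed point when $\lambda$ is small. We avoid this by clipping. Fix $o\in S$, let $\cC_o\doteq\{h\in[-2B,2B]^n:h(o)=0\}$, and define $\Phi_\lambda:\cC_o\to\cC_o$ by
\[
\Phi_\lambda(h)(i)\doteq\med\big\{-2B,\ T^\xi_i(h)-\lambda,\ 2B\big\}\quad(i\ne o),\qquad\Phi_\lambda(h)(o)\doteq0 .
\]

\begin{lemma}\label{lem-fix}
For every $\lambda\in\R$, the map $\Phi_\lambda$ has a least fixed point $h^o_\lambda$. It is nonincreasing in $\lambda$, Borel measurable in $(\lambda,\xi)$, and does not depend on $\xi_o$. If $(h^*,\lambda^*)$ is an eigenpair of $T^\xi$ with $h^*\in\cC_o$, then
\begin{equation}\label{eq-squeeze}
h^o_{\lambda^*}\le h^*\le h^o_\lambda\qquad\text{for all }\lambda<\lambda^*.
\end{equation}
\end{lemma}

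\begin{proof}
The map $\Phi_\lambda$ is continuous and monotone. Its iterates from the least element of $\cC_o$ therefore increase to its least fixed point. Each iterate is continuous in $(\lambda,\xi)$, nonincreasing in $\lambda$, and free of $\xi_o$. This proves the first assertions.

Since $h^*$ is a fixed point of $\Phi_{\lambda^*}$, we have $h^o_{\lambda^*}\le h^*$. Let $\lambda<\lambda^*$, and suppose that $h^*-h^o_\lambda$ has a positive maximum at $i$. Then $i\ne o$ and $h^o_\lambda(i)<2B$. The fixed point equation then gives $T^\xi_i(h^o_\lambda)-h^o_\lambda(i)\le\lambda$. By \eqref{eq-touch}, the left side is at least $\lambda^*$, a contradiction.
\end{proof}

Put $m_o(\lambda)\doteq\sum_ih^o_\lambda(i)$. For $L\in\N$, let $E_o^L$ be the union of all intervals $(a,b)$ with rational endpoints such that
\begin{equation}\label{eq-steep}
m_o(a)-m_o(b)>L(b-a).
\end{equation}
The set $E_o^L$ is open and does not depend on $\xi_o$. The set $\{(\lambda,\xi):\lambda\in E_o^L\}$ is Borel. The next lemma is a form of the Hardy--Littlewood maximal inequality.

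\begin{lemma}\label{lem-cover}
We have $|E_o^L|\le8nB/L$. If $\lambda\notin E_o^L$, then
\begin{equation}\label{eq-lip}
\supn{h^o_{\lambda'}-h^o_\lambda}\le L|\lambda'-\lambda|\qquad\text{for all }\lambda'\in\R .
\end{equation}
\end{lemma}

\begin{proof}
A compact subset of $E_o^L$ is covered by finitely many intervals satisfying \eqref{eq-steep}. Take a minimal subcover and order it by left endpoints. The odd-numbered intervals are pairwise disjoint, and so are the even-numbered ones. The function $m_o$ is nonincreasing, and its total decrease is at most $4nB$. By \eqref{eq-steep}, each of the two families has total length at most $4nB/L$. This proves the first claim.

Let $\lambda\notin E_o^L$, and take rationals $a<\min\{\lambda,\lambda'\}$ and $b>\max\{\lambda,\lambda'\}$. Then \eqref{eq-steep} fails for $(a,b)$. Every entry of $h^o_\lambda$ is monotone in $\lambda$, so
\[
\supn{h^o_{\lambda'}-h^o_\lambda}\le m_o(a)-m_o(b)\le L(b-a).
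\]
Letting $b-a\downarrow|\lambda'-\lambda|$ gives \eqref{eq-lip}.
\end{proof}

\subsection{Existence of a good reference state}

\begin{proposition}\label{prop-avg}
For every $L\in\N$,
\[
\PP\big(\rho(\xi)\in E_o^L\text{ for all }o\in S\big)\le\frac{8\phi n^2B}L .
\]
\end{proposition}

\begin{proof}
The vector $\xi$ has a density, so \eqref{eq-sum} holds at $\xi$ almost surely. Therefore
\begin{equation}\label{eq-weight}
\PP\big(\rho(\xi)\in E_o^L\text{ for all }o\big)\le\sum_{o\in S}\E\big[\partial_o\rho(\xi)\,\one\{\rho(\xi)\in E_o^L\}\big].
\end{equation}
Fix $o$ and condition on $(\xi_j)_{j\ne o}$. This fixes the open set $E_o^L$. Let $\psi(t)$ be the value of $\rho$ when $\xi_o=t$. The function $\psi$ is nondecreasing and Lipschitz. The preimage under $\psi$ of a component $(a,b)$ of $E_o^L$ is an interval, on which the integral of $\psi'$ is at most $b-a$. Hence the conditional expectation of the $o$-th term in \eqref{eq-weight} is at most
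\[
\phi\int_\R\psi'(t)\,\one\{\psi(t)\in E_o^L\}\,dt\le\phi\,|E_o^L|\le\frac{8\phi nB}L .
\]
Summing over $o$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-cond}}\label{sec-pf-cond}
Let $K$ be the least $L\in\N$ such that $\rho(\xi)\notin E_o^L$ for some $o$, with $K=\infty$ if there is none. Proposition~\ref{prop-avg} gives \eqref{eq-tail}.

Suppose that $K<\infty$ and that $(h^*,\lambda^*)$ is an eigenpair with $\spn{h^*}\le B$. Choose $o$ with $\lambda^*=\rho(\xi)\notin E_o^K$, and normalize $h^*(o)=0$. Then $\supn{h^*}\le B$. By \eqref{eq-squeeze} and \eqref{eq-lip}, for every $s>0$,
\[
h^o_{\lambda^*}\le h^*\le h^o_{\lambda^*-s}\le h^o_{\lambda^*}+Kse .
\]
Thus $h^o_{\lambda^*}=h^*$. Put $g_s\doteq h^o_{\lambda^*+s}$. By \eqref{eq-lip}, $\supn{g_s-h^*}\le K|s|$. If $|s|<B/K$, then $\supn{g_s}<2B$, so the clipping in $\Phi_{\lambda^*+s}$ is inactive at $g_s$. This proves (a).

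Part (b) is trivial if $r(h)\ge B/K$. So let $r(h)<B/K$, and normalize $h(o)=0$. By \eqref{eq-cw}, the smallest and largest entries of $T^\xi(h)-h$ have the form $\lambda^*-a$ and $\lambda^*+b$, where $a,b\ge0$ and $a+b=r(h)$.

Let $a<s<B/K$. If $h-g_{-s}$ had a positive maximum at $i$, then $i\ne o$, and \eqref{eq-touch} would give
\[
\lambda^*-a\le T_i^\xi(h)-h(i)\le T^\xi_i(g_{-s})-g_{-s}(i)=\lambda^*-s,
\]
which is false. Hence $h\le g_{-s}\le h^*+Kse$. Letting $s\downarrow a$ gives $h\le h^*+Kae$.

Similarly, for $b<s<B/K$, a positive maximum of $g_s-h$ would give $\lambda^*+s\le\lambda^*+b$. Hence $h\ge h^*-Kbe$. Together, the two bounds give $\spn{h-h^*}\le K(a+b)=Kr(h)$. \qed

\section{Proof of Theorem~\ref{thm-main}}\label{sec-proof}

\subsection{Bounds on the value function}
We return to the operator \eqref{eq-T} and the constants \eqref{eq-B}. Since $0\le T^\xi(0)\le2e$, we have $r(0)\le2$, and \eqref{eq-cw} gives $0\le\lambda^*\le2$. The next lemma is the only place in the proof where the exponential form of the criterion is used. Its second part follows the layer construction of \cite{Tse}.

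\begin{lemma}\label{lem-span}
Under Assumption~\ref{as-model}, the following hold for every $\xi\in[0,1]^n$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\spn{h^*}\le B$.
\item For every $o\in S$ and $s>0$, there is $f\in\R^n$ with $f(o)=0$, $\supn f\le B+ns$, and $T^\xi_i(f)\ge f(i)+\lambda^*+s$ for all $i\ne o$.
\end{enumerate}
\end{lemma}

\begin{proof}
The costs are nonnegative. So, by the definition of $\eta$, for each nonempty $A\subsetneq S$ there is a state $i\notin A$ such that
\begin{equation}\label{eq-enter}
T_i^\xi(h)\ge\min_{j\in A}h(j)-\ell\qquad\text{for all }h\in\R^n .
\end{equation}

Let $b<a$ be consecutive values taken by $h^*$, and apply \eqref{eq-enter} to $A=\{j:h^*(j)\ge a\}$. This gives $b+2\ge h^*(i)+\lambda^*\ge a-\ell$. There are at most $n-1$ such gaps, which proves (i).

For (ii), put $i_0=o$. For $1\le k<n$, let $i_k$ be the state given by \eqref{eq-enter} for $A=\{i_0,\dots,i_{k-1}\}$. Set $f(i_k)=-k(\lambda^*+s+\ell)$. Then $\supn f\le B+ns$, and for $k\ge1$,
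\[
T^\xi_{i_k}(f)\ge f(i_{k-1})-\ell=f(i_k)+\lambda^*+s .\qedhere
\]
\end{proof}

\subsection{The case of Algorithms~\ref{alg-damp} and~\ref{alg-anchor}}
The following deterministic step is the argument of \cite[Theorems 5.1 and 5.2]{ZC}. We include it to fix the constants, and because our error bound holds only on a ball.

\begin{proposition}\label{prop-alg}
Let $T^\xi$ be a Shapley operator with an eigenpair $(h^*,\lambda^*)$ such that $\spn{h^*}\le B$. Suppose that, for some $L\in\N$,
\begin{equation}\label{eq-eb}
\spn{h-h^*}\le L\,r(h)\qquad\text{whenever }\spn{h-h^*}\le B .
\end{equation}
Then Algorithm~\ref{alg-damp} satisfies
\[
|\lambda^{k+1}-\lambda^*|\le\spn{h^k-h^*}\le B\,2^{-\lfloor k/(21L^2)\rfloor}.
\]
If $r(0)>\varepsilon$, then Algorithm~\ref{alg-anchor} makes at most
\[
1+16\min\{L,B/\varepsilon\}\,\lceil\log_2(r(0)/\varepsilon)\rceil
\]
evaluations of $T^\xi$.
\end{proposition}

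\begin{proof}
On $\R^n/\R e$, the map $T^\xi$ is nonexpansive and fixes $h^*$. Every ball centered at $h^*$ is thus invariant under $T^\xi$ and under convex combinations. In particular, all iterates of both algorithms stay within distance $B$ of $h^*$, and $d_k\doteq\spn{h^k-h^*}$ is nonincreasing for Algorithm~\ref{alg-damp}.

Put $j=21L^2$. By \eqref{eq-eb} and Proposition~\ref{prop-known}(i),
\[
d_{k+j}\le L\,r(h^{k+j})\le\frac{4Ld_k}{\sqrt{\pi j}}\le\frac{d_k}2 .
\]
With the normalization $h^*(n)=0=h^k(n)$, \eqref{eq-nonexp} gives $|\lambda^{k+1}-\lambda^*|\le\supn{h^k-h^*}\le d_k$.

Now consider a stage of Algorithm~\ref{alg-anchor} with anchor $z$, and let $d=\spn{z-h^*}$. By Proposition~\ref{prop-known}(ii), the stage ends after at most $16d/r(z)$ steps. Each step needs one new evaluation. Since $d\le\min\{Lr(z),B\}$ and $r(z)>\varepsilon$, the stage costs at most $16\min\{L,B/\varepsilon\}$ evaluations. There are at most $\lceil\log_2(r(0)/\varepsilon)\rceil$ stages.
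\end{proof}

\subsection{The case of Algorithm~\ref{alg-aps}}
The analysis of Algorithm~\ref{alg-aps} needs only barriers from below. The reason is that, with a small enough step-size, $\lambda^k$ never crosses $\lambda^*$.

\begin{proposition}\label{prop-aps}
Let $T^\xi$ be a Shapley operator with an eigenpair $(h^*,\lambda^*)$, where $h^*(o)=0$, and let $L\in\N$. Suppose that for every $s>0$ there is $f_s$ with
\begin{equation}\label{eq-sub}
f_s(o)=0,\qquad\supn{f_s-h^*}\le Ls,\qquad T_i^\xi(f_s)\ge f_s(i)+\lambda^*+s\quad(i\ne o).
\end{equation}
Let $0<\gamma\le1/(240L^2)$. Start either version of Algorithm~\ref{alg-aps} from any $(h^0,\lambda^0)$ with $\lambda^0>\lambda^*$ and $\supn{h^0-h^*}\le4L(\lambda^0-\lambda^*)$. Then, for all $k\ge0$,
\[
0<\lambda^k-\lambda^*\le\tfrac{30}{19}(\lambda^0-\lambda^*)(1-\gamma)^k,\qquad\supn{h^k-h^*}\le20L(\lambda^k-\lambda^*).
\]
\end{proposition}

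\begin{proof}
Replacing $T^\xi$ by $h\mapsto T^\xi(h^*+h)-h^*-\lambda^*e$, we may assume that $h^*=0$ and $\lambda^*=0$. Thus $T^\xi(0)=0$. We group the iterations into blocks of length $M=12L$. We show by induction that, at the start $k_0$ of each block,
\begin{equation}\label{eq-ind}
a\doteq\lambda^{k_0}>0\qquad\text{and}\qquad\supn{(h^{k_0})^\circ}\le4La .
\end{equation}
This holds for $k_0=0$ by hypothesis.

\smallskip
\noindent\textbf{Step 1: one sweep.}
Assume \eqref{eq-ind} and put $f=f_{2a}$, so that $\supn f\le2La$. Suppose that, at some iteration $k$,
\begin{equation}\label{eq-bar}
\tfrac a2\le\lambda^k\le\tfrac{3a}2,\qquad f-\alpha e\le(h^k)^\circ\le\beta e,
\end{equation}
where $0\le\alpha\le6La$ and $0\le\beta\le4La$. If $w$ is any vector with $f-\alpha e\le w\le\beta e$, then \eqref{eq-sub} gives, for $i\ne o$,
\[
f(i)-\alpha+\tfrac a2\le T^\xi_i(w)-\lambda^k\le\beta-\tfrac a2 .
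\]
So every vector at which $T^\xi$ is evaluated during the sweep lies between $f-\alpha e$ and $\beta e$, in either version of the algorithm. After the sweep, the second condition of \eqref{eq-bar} holds for $h^{k+1}$, with $\alpha$ and $\beta$ replaced by $(\alpha-\frac a2)^+$ and $(\beta-\frac a2)^+$. Moreover, $\supn w\le8La$ for every such $w$. Hence
\begin{equation}\label{eq-speed}
\supn{h^{k+1}}\le10La,\qquad|\lambda^{k+1}-\lambda^k|\le10\gamma La .
\end{equation}

\smallskip
\noindent\textbf{Step 2: one block.}
At $k=k_0$, condition \eqref{eq-bar} holds with $\alpha=6La$ and $\beta=4La$. Since $10\gamma LM\le\frac12$, Step 1 and \eqref{eq-speed} show inductively that $|\lambda^k-a|\le a/2$ for $k_0\le k\le k_0+M$. After $M$ sweeps, both $\alpha$ and $\beta$ have reached $0$. Therefore
\[
-2La\,e\le(h^{k_0+M})^\circ\le0,\qquad\lambda^{k_0+M}\ge a/2 .
\]
This gives \eqref{eq-ind} for the next block. It follows that $\lambda^k>0$ for all $k$. By \eqref{eq-speed} and the initial condition, also $\supn{h^k}\le20L\lambda^k$ for all $k$.

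\smallskip
\noindent\textbf{Step 3: the rate.}
We have $(h^M)^\circ\le0$. If $w\le0$, then $T_i^\xi(w)-\lambda^k\le-\lambda^k<0$ for every $i$. Hence, for all $k\ge M$, we have $(h^k)^\circ\le0$ and $h^{k+1}(o)\le-\lambda^k$. Thus $\lambda^{k+1}\le(1-\gamma)\lambda^k$ for $k\ge M$. Finally, $\lambda^k\le\frac32\lambda^0$ for $k\le M$, and $(1-\gamma)^M\ge1-\gamma M\ge\frac{19}{20}$. The stated bound follows.
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm-main}}
By Theorem~\ref{thm-hjb} and Lemma~\ref{lem-span}(i), $T^\xi$ always has an eigenvector of span at most $B$. Let $K$ be given by Theorem~\ref{thm-cond}. It is finite almost surely, and $K\le\bar K$ with probability at least $1-\theta$. On the latter event, \eqref{eq-eb} holds with $L=\bar K$. Proposition~\ref{prop-alg} then gives (i).

For (ii), take the state $o$ of Theorem~\ref{thm-cond}(a), and note that $\bar K\ge\max\{n,B\}$. We verify \eqref{eq-sub} with $L=3\bar K$. For $s<B/\bar K$, take $f_s=g_s$. For $s\ge B/\bar K$, take the vector of Lemma~\ref{lem-span}(ii), which satisfies
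\[
\supn{f_s-h^*}\le2B+ns\le3\bar Ks .
\]
We also have $1\le\lambda^0-\lambda^*\le3$, $\supn{h^0-h^*}\le B\le4L$, and $240L^2\le(50\bar K)^2$. So Proposition~\ref{prop-aps} applies and gives (ii).

For (iii), put $A=8\phi n^2B$. By \eqref{eq-tail}, $\PP(K>t)\le2A/t$ for $t\ge1$. Since $2A\ge\max\{1,B\}$,
\[
\E\min\{K,B/\varepsilon\}\le2A+\int_{2A}^{2A/\varepsilon}\frac{2A}t\,dt=2A\big(1+\log(1/\varepsilon)\big).
\]
Proposition~\ref{prop-alg} with $L=K$ and $r(0)\le2$ now gives \eqref{eq-exp}. \qed

\section{Examples and extensions}\label{sec-ex}

\subsection{Example: a two-state chain}\label{sec-lower}
Let $S=\{1,2\}$ with a single control, and let the chain switch states with probability $\eta\in(0,\frac12]$. This agrees with \eqref{eq-B}. Let $\Delta\doteq c_\xi(1)-c_\xi(2)\ne0$, so that $r(0)=|\Delta|$.

Call $(h^k)$ an \emph{averaging sequence} if $h^0=0$ and each $h^{k+1}$ is, up to a constant, a convex combination of $h^0,\dots,h^k$ and their images under $T^\xi$. The iterates of Algorithms~\ref{alg-damp} and~\ref{alg-anchor}, and those of the classical RVI, are averaging sequences.

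\begin{proposition}\label{prop-lower}
If $k<1/(8\sqrt\eta)$ and $k\le\ell/(2|\Delta|)$, then every averaging sequence satisfies $r(h^k)>r(0)/2$.
\end{proposition}

\begin{proof}
With $z=h(1)-h(2)$, we have $r(h)=|\Delta-\psi(z)|$, where
\[
\psi(z)=\frac1\delta\log\frac{1-\eta+\eta e^{\delta z}}{1-\eta+\eta e^{-\delta z}} .
\]
The function $\psi$ is odd, and $\log(1+x)\le x$ gives
\[
|\psi(z)|\le\frac{4\eta}\delta\sinh(\delta|z|)\le4\eta|z|e^{\delta|z|}.
\]
Since $\spn{T^\xi(h)}\le|\Delta|+\spn h$, induction gives $\spn{h^k}\le k|\Delta|\le\ell/2$. Hence, at $h=h^k$, we get $|\psi(z)|\le4\sqrt\eta\,k|\Delta|<|\Delta|/2$.
\end{proof}

This has three consequences.
\begin{enumerate}[label=(\alph*)]
\item \emph{The noise is needed.} Take $\delta=1$, $\Delta=\sqrt\eta$ and $\varepsilon=\Delta/2$. Then $B$ and $\log(1/\varepsilon)$ are $O(\log(1/\eta))$, but at least $1/(8\sqrt\eta)$ iterations are required.
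\item \emph{Risk sensitivity is needed.} If $\delta\le\sqrt\eta$, the second condition of Proposition~\ref{prop-lower} follows from the first, because $|\Delta|\le2$. Halving the residual then takes at least $1/(8\sqrt\eta)$ iterations for every nonconstant cost, and no perturbation of the costs helps.
\item \emph{The tail bound is sharp for $n=2$.} Let $c=0$, let $\xi$ be uniform on $[0,1/\phi]^2$, and suppose that $\ell\ge1$. Then $B\le6\ell$, and $\PP(|\Delta|\le x)\ge\phi x$ for $x\le1/\phi$. For $\phi\ell/2\le k<1/(8\sqrt\eta)$, the first stage of Algorithm~\ref{alg-anchor} therefore lasts more than $k$ steps with probability at least $\phi B/(12k)$. That stage lasts at most $16K$ steps. So \eqref{eq-tail} has the right order in $\phi$, $B$ and $L$.
\end{enumerate}

The same chain shows that the reference state in Theorem~\ref{thm-main}(ii) must be chosen. Take $\eta=\frac12$, $\Delta\ge\frac12$ and $o=2$, and put $\sigma=1/(1+e^{-\delta\Delta})$. At its fixed point, the Jacobi-like iteration in the variables $(h(1),\lambda)$ has Jacobian
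\[
\begin{pmatrix}\sigma&-1\\ \gamma\sigma&1-\gamma\end{pmatrix}.
\]
The determinant is $\sigma$. So the spectral radius is at least $\sqrt\sigma\ge1-e^{-\delta/2}$ for every step-size. A small perturbation of the costs does not remove this exponential dependence on $\delta$.

\subsection{Exact recovery of the optimal policy}
If the cost of every state-control pair is perturbed, then damped RVI finds the optimal policy exactly after polynomially many iterations.

\begin{theorem}\label{thm-exact}
Let Assumption~\ref{as-model} hold with finite control sets and $m$ state-control pairs. Take $\xi=0$, and let the costs $c(i,u)$ be independent, with values in $[0,1]$ and densities bounded by $\phi$. For $\theta\in(0,\frac12)$, put $\hat K\doteq1+\lceil8\phi m^2(B+1)/\theta\rceil$. With probability at least $1-2\theta$, the optimal stationary policy is unique, and it is the only greedy policy for the iterate $h^k$ of Algorithm~\ref{alg-damp} whenever
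\[
k\ge21\hat K^2\big\lceil\log_2(2\phi mB/\theta)\big\rceil .
\]
\end{theorem}

The proof is in Appendix~\ref{app-exact}.

\subsection{Reducible chains}
We now drop Assumption~\ref{as-model}. The optimal cost may then depend on the initial state, and the Bellman equation may have no solution. Suppose that the control sets are finite and that all positive transition probabilities are at least $p_*$. Fix an initial state $i_0$ and $\varepsilon\in(0,1]$. Put
\[
G\doteq4+\frac1\delta\log\frac1{p_*}+\frac1\delta\log\Big(1+\frac1{\delta\varepsilon}\Big),\qquad W\doteq nG,
\]
and define the Shapley operator
\[
\widetilde T_i(h)\doteq\med\big\{h(i_0)-W,\ T_i(h),\ h(i_0)+W\big\}.
\]
This clipping is related to the device of adding edges of large weight to a deterministic game \cite{CHKN}.

\begin{theorem}\label{thm-red}
Under Assumption~\ref{as-noise}, apply Algorithm~\ref{alg-anchor} to $\widetilde T^\xi$. The expected number of evaluations is $O\big(\phi n^3G\log^2(2/\varepsilon)\big)$. If $h$ is the output and $v$ is greedy for $h$ in \eqref{eq-T}, then
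\[
\cE_{i_0}(v)\le\inf_U\cE_{i_0}(U)+2\varepsilon .
\]
\end{theorem}

The proof is in Appendix~\ref{app-red}.

\section{Concluding remarks}\label{sec-conc}

We have shown that the exponentially small rates in the worst-case theory of risk-sensitive RVI are caused by a small set of cost vectors, provided that the iteration is damped or the reference state is well chosen. The reason is general: for any Shapley operator, a random diagonal perturbation makes the condition number polynomial in the dimension, the density bound and the span of the eigenvector.

Our bounds count exact evaluations of the Bellman operator, and several questions remain. We do not know whether the factor $n^2$ in \eqref{eq-tail} is optimal. For Algorithms~\ref{alg-damp} and~\ref{alg-aps}, the bounds hold with high probability, and we have not shown that the expected number of iterations is polynomial. It would be useful to select the reference state during the run. Finally, we do not know whether policy iteration for the ERSC problem also has polynomial smoothed complexity when $\delta$ is bounded away from zero.

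\appendix

\section{Two estimates for nonexpansive maps}

\begin{proposition}\label{prop-known}
Let $R$ be a nonexpansive map of a normed space with a fixed point $x^*$. Let $x^0$ be a point of the space and $d=\|x^0-x^*\|$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $x^j=\frac12(x^{j-1}+R(x^{j-1}))$ for $j\ge1$, then $\|R(x^j)-x^j\|\le4d/\sqrt{\pi j}$.
\item If $x^j=\frac2{j+2}x^0+\frac j{j+2}R(x^{j-1})$ for $j\ge1$, then $\|R(x^j)-x^j\|\le8d/(j+1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \cite[Theorem 1]{CSV}, if $R$ is a nonexpansive self-map of a convex set $C$ and $x^j=(1-a_j)x^{j-1}+a_jR(x^{j-1})$ with $a_j\in[0,1]$, then
\[
\|R(x^j)-x^j\|\le\operatorname{diam}(C)\Big(\pi\sum_{i=1}^ja_i(1-a_i)\Big)^{-1/2}.
\]
Part (i) is the case $a_j=\frac12$, with $C$ the closed ball of radius $d$ about $x^*$.

For (ii), we recall the argument of \cite{SS}. All iterates and their images lie in $C$, so $\|R(x^j)-x^0\|\le2d$. Let $D_j=\|x^j-x^{j-1}\|$ for $j\ge1$, and $D_0=0$. Subtracting consecutive iterates gives
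\[
D_{j+1}\le\frac j{j+2}D_j+\frac{4d}{(j+2)(j+3)} .
\]
Thus $(j+1)(j+2)D_{j+1}\le j(j+1)D_j+4d$, and so $D_j\le4d/(j+1)$. Finally,
\[
\|R(x^j)-x^j\|\le D_j+\|R(x^{j-1})-x^j\|\le\frac{4d}{j+1}+\frac{4d}{j+2}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm-exact}}\label{app-exact}

\noindent\textbf{Step 1: the rate.}
Define $H:\R^n\to\R^m$ and $J:\R^m\to\R^n$ by
\[
H(h)(i,u)=c(i,u)+\frac1\delta\log\sum_jp(i,j,u)e^{\delta h(j)},\qquad J(Q)(i)=\min_uQ(i,u).
\]
Both maps are nonexpansive in the span seminorm, and $T=J\circ H$. The map $H\circ J$ is a fixed Shapley operator on $\R^m$ plus the random vector $c$. It has the eigenvector $Q^*=H(h^*)$, whose span is at most $B+1$. Apply Theorem~\ref{thm-cond} to it, with $m$ and $B+1$ in place of $n$ and $B$. With probability at least $1-\theta$, we have $K\le\hat K-1$.

On this event, let $\spn{h-h^*}\le B$ and $Q=H(h)$. Then $\spn{Q-Q^*}\le B$, and
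\[
\spn{H(J(Q))-Q}=\spn{H(T(h))-H(h)}\le r(h).
\]
Hence $\spn{Q-Q^*}\le(\hat K-1)r(h)$, and
\[
\spn{h-h^*}\le r(h)+\spn{J(Q)-J(Q^*)}\le\hat Kr(h).
\]
So Proposition~\ref{prop-alg} applies with $L=\hat K$. For the stated values of $k$, it gives
\[
\spn{h^k-h^*}\le\zeta\doteq\frac\theta{2\phi m}.
\]

\smallskip
\noindent\textbf{Step 2: the gap between controls.}
We adapt the reduced-cost argument of \cite{LS24}. Let $(i,u)$ be a pair with $\bU(i)\ne\{u\}$. The model with this pair deleted still satisfies Assumption~\ref{as-model}. Its eigenpair $(h',\lambda')$, normalized by $h'(n)=0$, does not depend on $c(i,u)$. Hence
\[
\Gamma(i,u)\doteq H(h')(i,u)-h'(i)-\lambda'
\]
has a density bounded by $\phi$. With probability at least $1-2\phi m\zeta=1-\theta$, we have $|\Gamma(i,u)|>\zeta$ for all such pairs.

On this event, let $v$ be greedy for $h^*$, and let $u\ne v(i)$. Then $(h^*,\lambda^*)$ also solves the Bellman equation of the model with $(i,u)$ deleted. By the uniqueness in Theorem~\ref{thm-hjb},
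\[
H(h^*)(i,u)-H(h^*)(i,v(i))=\Gamma(i,u).
\]
The left side is nonnegative, so it exceeds $\zeta$. Thus $v$ is the unique optimal stationary policy. Replacing $h^*$ by $h^k$ changes the left side by at most $\spn{h^k-h^*}\le\zeta$. Therefore $v$ is also the only greedy policy for $h^k$. \qed

\section{Proof of Theorem~\ref{thm-red}}\label{app-red}

\noindent\textbf{Step 1: the number of evaluations.}
Every vector in the range of $\widetilde T^\xi$ has span at most $2W+1$. Brouwer's theorem on $\R^n/\R e$ gives an eigenvector of span at most $2W+1$. Since $0\le\widetilde T^\xi(0)\le2e$, the eigenvalue lies in $[0,2]$ and the initial residual is at most $2$. The proof of Theorem~\ref{thm-main}(iii) now applies without change. It gives \eqref{eq-exp} with $B=2W+1$.

Normalize the output by $h(i_0)=0$. Let $\underline\lambda$ and $\overline\lambda$ be the smallest and largest entries of $\widetilde T^\xi(h)-h$. Then $\overline\lambda-\underline\lambda\le\varepsilon$, and \eqref{eq-cw} gives $-1\le\underline\lambda\le\overline\lambda\le3$.

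\smallskip
\noindent\textbf{Step 2: $\cE_{i_0}(v)\le\overline\lambda$.}
There are only $n-1$ states other than $i_0$. So, for some $a\in\{0,G,\dots,(n-1)G\}$, the vector $h$ takes no value in $(a,a+G]$. Let $A=\{i:h(i)\le a\}$, which contains $i_0$. For $i\in A$, we have $\widetilde T_i(h)\le a+3<W$. Hence $T_i(h)\le\widetilde T_i(h)$, and
\begin{equation}\label{eq-up}
T_i^\xi(h)\le h(i)+\overline\lambda\qquad(i\in A).
\end{equation}
If $i\in A$ and $p(i,j,v(i))>0$, then
\[
h(j)\le T_i(h)+\frac1\delta\log\frac1{p_*}\le a+G,
\]
and so $j\in A$. Thus the chain started at $i_0$ stays in $A$ under $v$. Iterating \eqref{eq-up} gives
\[
\E^v_{i_0}\Big[e^{\delta\sum_{t<N}c_\xi(X_t,v(X_t))}\,e^{\delta h(X_N)}\Big]\le e^{\delta N\overline\lambda},
\]
and the claim follows.

\smallskip
\noindent\textbf{Step 3: $\cE_{i_0}(U)\ge\underline\lambda-\varepsilon$ for every $U$.}
For some $b\in\{0,-G,\dots,-(n-1)G\}$, the vector $h$ takes no value in $[b-G,b)$. Let $A'=\{i:h(i)\ge b\}$, which contains $i_0$. For $i\in A'$, we have $\widetilde T_i(h)\ge b-2>-W$, so $T_i(h)\ge\widetilde T_i(h)$. Therefore, for every $u\in\bU(i)$,
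\[
\sum_jp(i,j,u)e^{\delta h(j)}\ge e^{\delta(h(i)+\underline\lambda-c_\xi(i,u))}\ge e^{\delta(b-3)}.
\]
The states outside $A'$ contribute at most $e^{\delta(b-G)}$ to the sum. Their share of it is thus at most $e^{-\delta(G-3)}\le\delta\varepsilon/(1+\delta\varepsilon)$. The share of $A'$ is then at least $1/(1+\delta\varepsilon)\ge e^{-\delta\varepsilon}$. Hence $V=e^{\delta h}\one_{A'}$ satisfies
\[
e^{\delta c_\xi(i,u)}\sum_jp(i,j,u)V(j)\ge e^{\delta(\underline\lambda-\varepsilon)}V(i)
\]
for every pair $(i,u)$, the case $i\notin A'$ being trivial. Iterating under an arbitrary policy $U$, and using $V(i_0)=1$, we get
\[
\supn V\,\E^U_{i_0}\Big[e^{\delta\sum_{t<N}c_\xi(X_t,U_t)}\Big]\ge e^{\delta N(\underline\lambda-\varepsilon)}.
\]
This proves the claim. Steps 2 and 3, together with $\overline\lambda-\underline\lambda\le\varepsilon$, give the theorem. \qed

\begin{thebibliography}{99}

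\bibitem{AGH} M.~Akian, S.~Gaubert, and A.~Hochart. Generic uniqueness of the bias vector of finite zero-sum stochastic games with perfect information. \emph{J. Math. Anal. Appl.}, 457:1038--1064, 2018.

\bibitem{AGNT} M.~Akian, S.~Gaubert, U.~Naepels, and B.~Terver. Solving irreducible stochastic mean-payoff games and entropy games by relative Krasnoselskii-Mann iteration. arXiv:2305.02458, 2023.

\bibitem{AGKS} X.~Allamigeon, S.~Gaubert, R.~D. Katz, and M.~Skomra. Universal complexity bounds based on value iteration for stochastic mean payoff games and entropy games. arXiv:2206.09044, 2022.

\bibitem{APS} S.~R. Anugu, G.~Pang, and N.~G. Sassone. Jacobi-like relative value iteration algorithms for ergodic risk-sensitive control of Markov chains. arXiv:2607.06863, 2026.

\bibitem{ACL} A.~Asadi, K.~Chatterjee, and R.~Luo. Algorithms with smoothed polynomial-time complexity for deterministic discounted-sum and mean-payoff games. arXiv:2610.14150, 2026.

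\bibitem{BV} R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.}, 35:855--881, 2006.

\bibitem{Ber} D.~P. Bertsekas. A new value iteration method for the average cost dynamic programming problem. \emph{SIAM J. Control Optim.}, 36:742--759, 1998.

\bibitem{BHP} T.~Bielecki, D.~Hern\'andez-Hern\'andez, and S.~Pliska. Value iteration for controlled Markov chains with risk sensitive cost criterion. In \emph{Proc. 38th IEEE Conference on Decision and Control}, pages 126--130, 1999.

\bibitem{BB} A.~Biswas and V.~S. Borkar. Ergodic risk-sensitive control---a survey. \emph{Annu. Rev. Control}, 55:118--141, 2023.

\bibitem{BM} V.~S. Borkar and S.~P. Meyn. Risk-sensitive optimal control for Markov decision processes with monotone cost. \emph{Math. Oper. Res.}, 27:192--209, 2002.

\bibitem{CF} R.~Cavazos-Cadena and E.~Fern\'andez-Gaucherand. Risk-sensitive optimal control in communicating average Markov decision chains. In \emph{Modeling Uncertainty}, pages 515--553. Springer, 2002.

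\bibitem{CM} R.~Cavazos-Cadena and R.~Montes-de-Oca. The value iteration algorithm in risk-sensitive average Markov decision chains with finite state space. \emph{Math. Oper. Res.}, 28:752--776, 2003.

\bibitem{CHKN} K.~Chatterjee, M.~Henzinger, S.~Krinninger, and D.~Nanongkai. Polynomial-time algorithms for energy games with special weight structures. \emph{Algorithmica}, 70:457--492, 2014.

\bibitem{CY} M.~Christ and M.~Yannakakis. The smoothed complexity of policy iteration for Markov decision processes. In \emph{Proc. 55th ACM Symposium on Theory of Computing}, 2023.

\bibitem{CSV} R.~Cominetti, J.~A. Soto, and J.~Vaisman. On the rate of convergence of Krasnosel'ski\u\i-Mann iterations and their connection with sums of Bernoullis. \emph{Israel J. Math.}, 199:757--772, 2014.

\bibitem{GS} S.~Gaubert and N.~Stott. A convergent hierarchy of non-linear eigenproblems to compute the joint spectral radius of nonnegative matrices. \emph{Math. Control Relat. Fields}, 10:573--590, 2020.

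\bibitem{Hal} B.~Halpern. Fixed points of nonexpanding maps. \emph{Bull. Amer. Math. Soc.}, 73:957--961, 1967.

\bibitem{Hoc} A.~Hochart. An accretive operator approach to ergodic zero-sum stochastic games. \emph{J. Dyn. Games}, 6:27--51, 2019.

\bibitem{Lin} B.~Lins. Convergence of iterates in nonlinear Perron-Frobenius theory. arXiv:2207.14098, 2022.

\bibitem{LS24} B.~Loff and M.~Skomra. Smoothed analysis of deterministic discounted and mean-payoff games. In \emph{Proc. ICALP 2024}, pages 147:1--147:16; arXiv:2402.03975.

\bibitem{LS26} B.~Loff and M.~Skomra. Smoothed analysis of policy iteration and value iteration for deterministic discounted and mean-payoff games played on any graph. arXiv:2610.22149, 2026.

\bibitem{MVV} K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7:105--113, 1987.

\bibitem{SS} S.~Sabach and S.~Shtern. A first order method for solving convex bilevel optimization problems. \emph{SIAM J. Optim.}, 27:640--660, 2017.

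\bibitem{ST} D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM}, 51:385--463, 2004.

\bibitem{Tse} P.~Tseng. Solving $H$-horizon, stationary Markov decision problems in time proportional to $\log(H)$. \emph{Oper. Res. Lett.}, 9:287--297, 1990.

\bibitem{Weg} F.~Wegner. Bounds on the density of states in disordered systems. \emph{Z. Phys. B}, 44:9--15, 1981.

\bibitem{Whi} D.~J. White. Dynamic programming, Markov chains, and the method of successive approximations. \emph{J. Math. Anal. Appl.}, 6:373--376, 1963.

\bibitem{ZC} M.~Zurek and Y.~Chen. Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786, 2026.

\end{thebibliography}

\end{document}
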